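# Sample Complexity of Softmax and Top-$k$ Attention for Sparse-Token Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a network learn where to attend if it trains only on the tokens it already attends to? We answer this question in the sparse-token classification model of Barnfield, Cui and Lu, where $R$ of $L$ tokens in dimension $d$ carry a weak, unknown signal. A hard-attention head that keeps one token solves this task, and a softmax head learns it from $dL/R^2$ sequences. We prove that top-$k$ transformers of any constant depth and any width, with $L^{o(1)}$ selected tokens per position, need $dL^{1-o(1)}/R$ sequences. This holds for every optimizer, with unlimited memory and computation. One-pass training with $s$ bits of memory needs $d^2L^{2-o(1)}/(sR^2)$ sequences, a loss of $L^{1-o(1)}$ against the softmax head at equal memory. The first bound is tight, and the second is tight at that memory size. For one layer and one informative token, we obtain the tradeoff for every $k$ up to nearly $L$. The proofs rest on a simulation theorem: until the signal is found, everything a top-$k$ transformer extracts from a sequence can be reproduced from a single unselected token.

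## Introduction

Trained attention layers often put most of their weight on a few tokens. This suggests keeping only the $k$ highest-scoring ones, as in hard attention [1] and in recent long-context architectures [2, 3]. Such models are hard to train, because discarded tokens receive no gradient [4]. In practice, a dense branch or a dense warm-up phase is added [2, 3]. One may ask whether a better optimizer, a better scoring rule or more layers would make these devices unnecessary.

The model of Barnfield, Cui and Lu [5] isolates this question. They show that a softmax head detects a signal of strength $\sqrt{\log L}$ hidden among $L$ tokens, where linear classifiers need strength $\sqrt L$. Their proof sends the temperature to zero, so the classifier it constructs is a hard-attention head. Their training procedure, however, starts from uniform attention. Dense weights thus play no role in representing the solution. We show that they are needed to find it from few samples.

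Our **main contributions** are the following.

- We prove an unconditional polynomial gap in sample complexity between one softmax head and all constant-depth top-$k$ transformers, on a task that both represent. Scores, feed-forward layers and optimizers are arbitrary (Theorem 1).
- We match the lower bounds, up to factors $L^{o(1)}$, for unlimited memory and for nearly linear memory (Corollary 1).
- For one layer and one informative token, we show that the product of $k$ and the sample complexity is constant up to logarithms. Attending to fewer tokens is paid for with proportionally more sequences (Theorem 2).
- We identify the cause. Seen through a top-$k$ transformer, a sequence is worth one token drawn without any selection (Theorem 3).

### Related works

**Sparse token tasks —** Attention has been separated from linear and fully connected models on tasks whose label depends on a few tokens [5, 6, 7, 8]. Norm-based generalization bounds grow only logarithmically in $L$ [9], but they concern learners with full access to the data. Our comparison is between two adaptive architectures, and it concerns the information that reaches the optimizer.

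**Hard and sparse attention —** Existing lower bounds are representational. Over a finite alphabet, hard-attention transformers cannot compute parity [10] and lie in $\mathsf{AC}^0$ [11]. Ye et al. [12] and Ding [13] give functions that sparse attention cannot express, and Ding points to optimization as a separate obstacle. These results do not apply to a task that one hard head solves. On the learning side, Vashisht and Ramaswamy [14] use experiments and population gradient flow to show that one hard-attention loss improves slowly at initialization. We know of no earlier sample lower bound that covers all ways of training top-$k$ attention.

**Techniques —** Our translation into circuits adapts that of Hao, Angluin and Frank [11]. Small-depth circuits are known to be poor at detecting a slight bias [15, 16], and we use the switching lemma in the form given in [17]. Gaussian cloning comes from average-case reductions [18]. The use of Fisher information under a bit constraint follows [19]. Memory–sample tradeoffs for planted problems without adaptive selection appear in [20, 21]. The main new step is the reduction from adaptively selected tokens to unselected ones.

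## 1 Problem setup

### 1.1 Sparse token classification

We use the model of [5] with uniformly random locations. A label $y\in\{\pm1\}$ is positive with probability $\pi$. The sequence $X\in\mathbb R^{L\times d}$ has rows
$$x_l=\mathbf 1_{y=1}\,\theta v_l\,\xi+z_l,\qquad l\in[L].$$
The $z_l$ are independent standard Gaussian vectors, and $v$ is the indicator of a uniformly random $R$-subset of $[L]$. The unit vector $\xi$ is drawn once, uniformly from the sphere, and is the only unknown. We write $P_0$ and $P_\xi$ for the laws of negative and positive sequences. A learner receives $n$ independent samples, and $\mathcal E_{\sf test}$ is the error of its classifier on a fresh one.

**Assumption 1 (Long sequences).** We let $L\to\infty$ with $\pi\in(0,1)$ fixed, $1\le\theta\le\log L$, $1\le R\le\sqrt L$ and $d\le L^{O(1)}$.

A learner *succeeds* if $\mathcal E_{\sf test}\to0$ in probability. It *fails* if, with probability $1-o(1)$,
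$$\mathcal E_{\sf test}\ge\min(\pi,1-\pi)-o(1),$$
so that it does no better than a constant prediction.

### 1.2 A softmax head and a hard head

The attention model of [5], and its zero-temperature limit with $q=w$, are
$$\mathsf A_{q,w,b}(X)=\operatorname{sign}\big(\langle X^\top\mathsf{softmax}(\beta Xq),w\rangle+b\big),\qquad \mathsf H_{w,b}(X)=\operatorname{sign}\big(\max_l\langle x_l,w\rangle+b\big).$$

### 1.3 Top-$k$ transformers

Add a readout position $0$ that holds a constant token $x_0$. We describe a transformer through the tokens that reach each position.

**Definition 1.** A *top-$k$ transformer* with $D$ layers and $H$ heads computes lists $\mathsf T_i^t$ of (position, token) pairs, starting from $\mathsf T^0_i=(i,x_i)$. In layer $t$, each head at position $i$ ranks all positions $l$ by an arbitrary measurable score of $(\mathsf T_i^{t-1},\mathsf T_l^{t-1})$. It breaks ties by index and selects the best $k$. The list $\mathsf T_i^t$ is $\mathsf T_i^{t-1}$ followed by the selected lists $\mathsf T_l^{t-1}$, in order of head and rank. The *trace* is $\mathsf T=\mathsf T_0^D$.

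Take an ordinary transformer whose softmax is restricted to the $k$ largest scores. By induction, its hidden state at position $i$ and layer $t$ is a function of the weights and of $\mathsf T_i^t$. This holds for any width, positional encoding, mask, token-wise normalization and feed-forward block. Its output at the readout position, and every backpropagated derivative of that output, can therefore be computed from the trace.

**Definition 2.** A *top-$k$ learner* sees the labels. It repeatedly chooses a training sequence and a top-$k$ transformer, and receives the trace. Each sequence is chosen at most $E$ times. Finally it outputs an arbitrary classifier. It is *one-pass with $s$ bits* if $E=1$, it handles the samples in order, and it keeps at most $s$ bits between samples. Computation, the time index and a random seed are free.

Training by SGD, Adam or a second-order method for $E$ epochs is a special case. The definition excludes methods that use an average over all tokens, such as mean pooling, a loss summed over all positions, or a dense surrogate gradient. Proposition 1 shows that one such average already escapes our bounds.

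## 2 Sample complexities in the limit of long sequences

We begin with what can be achieved.

**Proposition 1 (Upper bounds).** *Fix $\varepsilon>0$. Suppose that $\theta\ge(1+\varepsilon)\sqrt{2\log L}$ and $n\to\infty$, with $n\le L^{O(1)}$.*

*(a) If $n\ge dL/R^2$, the softmax head $\mathsf A_{w,w,b}$ succeeds after one normalized gradient step on the logistic loss from zero, with explicit $\beta$ and $b$. This takes one pass and $O(d\log L)$ bits.*

*(b) If $nk\ge dL^2/R^2$, a top-$k$ learner with $D=H=1$ succeeds in one pass with $O(d\log L)$ bits.*

*(c) If $nk\ge (dL/R)\log L$, such a learner succeeds with unlimited memory.*

*In each case, the hard head built from the learned vector succeeds.*

The proof is in Appendix B. The learners in (b) and (c) make no use of selection, and simply read the first $k$ tokens. Our main result says that selection cannot do much better. Put
$$K=E(Hk+1)^D,\qquad \Delta=(K\log L)^D .$$

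**Theorem 1 (Lower bounds at any depth).** *There is an absolute constant $C$ such that the following holds whenever $R\Delta^C\le\min(d,L)$.*

*(a) Every top-$k$ learner fails if*
$$n\le \Delta^{-C}\,\frac{dL}{R}.$$

*(b) Every one-pass top-$k$ learner with $s\ge d$ bits fails if*
$$n\le \Delta^{-C}\,\frac{d^2L^2}{sR^2}.$$

The final classifier is unrestricted, so switching to softmax attention after training does not help. Together with Proposition 1, the theorem gives the following.

**Corollary 1.** *Let $D$ be fixed and $H,k,E\le L^{o(1)}$. Suppose that $\theta\ge(1+\varepsilon)\sqrt{2\log L}$ and $d\ge RL^{\varepsilon}$. Up to factors $L^{o(1)}$, the sample complexities are:*

| Learner | General $R$ | $R=1$ | $R=\sqrt L$ |
|---|---|---|---|
| Softmax head (upper bound) | $dL/R^2$ | $dL$ | $d$ |
| Best top-$k$ learner, unlimited memory | $dL/R$ | $dL$ | $d\sqrt L$ |
| Best one-pass top-$k$ learner, $O(d\log L)$ bits | $dL^2/R^2$ | $dL^2$ | $dL$ |

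Top-$k$ training thus loses a factor $R$ with unlimited resources, and a factor $L$ at equal memory. A transformer of width $d$ has $s=d^2L^{o(1)}$. For $R=1$ it needs $L^{2-o(1)}$ sequences in one pass, against $dL$ for the softmax head.

For one layer, the dependence on $k$ can be made tight.

**Theorem 2 (One layer, all sparsity levels).** *Let $R=D=1$ and $\Delta_1=H\log L$. There is an absolute constant $C$ such that, if $d\ge\Delta_1^C$ and $k\le L/\Delta_1^C$, every one-pass top-$k$ learner with $s\in[d,\infty]$ bits fails when*
$$nk\le\Delta_1^{-C}\max\Big(dL,\ \frac{d^2L^2}{s}\Big).$$

The product $nk$ counts the tokens through which a head sends gradients during training. For the softmax head this count is $nL=dL^2$. At equal memory and with polylogarithmically many heads, no $k$ in the stated range lowers it by more than logarithmic factors. Theorems 1 and 2 are proved in Appendix C.

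## 3 Reduction of a sequence to a single token

A trace contains few tokens, but *which* tokens it contains depends on the whole sequence. A deep network might use this choice to report a global average, or to enrich the trace in informative tokens. We rule out both at once.

### 3.1 The simulation theorem

With $C_0$ the constant of Lemma 3, set
$$m=\lceil\log^2L\rceil,\quad \Gamma=(C_0K\log L)^{D+1},\quad \eta=\frac1{400m^3\Gamma},\quad \rho=\frac1{\sqrt{2m^2K}},$$
$$\delta=\frac{R}{\eta L},\quad \vartheta=\frac{\theta\sqrt m}{\rho},\quad a=m^2\vartheta^2,\quad r=\frac1{4a},\quad \kappa=\frac{dr^2}2 .$$
Up to factors $\Delta^{O(1)}$, the numbers $\delta,\vartheta,\kappa$ equal $R/L,\theta,d$. For $C$ large, the hypothesis of Theorem 1 implies
$$\delta\le1,\qquad d\ge Ra^2,\qquad \kappa\ge 2a/\eta. \tag{1}$$
We assume (1) from now on, and take $L$ large. A quantity is *negligible* if it is eventually smaller than every power of $1/L$.

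Write $\gamma_w=\mathcal N(w,I_d)$ and $\gamma=\gamma_0$. An unselected token is a sample from
$$\nu_\xi=(1-\delta)\gamma+\delta\gamma_{\vartheta\xi}.$$
A subset $\mathcal S$ of the sphere is *thin* if its open $r$-neighborhood $\mathcal S^r$ has uniform measure at most $e^{-\kappa}$.

A *strategy* is a deterministic rule that applies $E$ top-$k$ transformers to one sequence, choosing each from the earlier traces. Its trace $\mathsf T$ is the concatenation of these traces and has $K$ entries. We write $P_0^{\mathsf T}$ and $P_\xi^{\mathsf T}$ for its laws.

**Theorem 3 (Simulation from one token).** *There is a randomized simulator, not depending on $\xi$, that holds one vector $x\in\mathbb R^d$ and answers $E$ successive top-$k$ transformers with traces. For a strategy $\mathsf T$, let $V^{\mathsf T}Q$ be the law of its answers when $x\sim Q$. For every strategy,*
$$\mathrm{TV}(V^{\mathsf T}\gamma,\,P_0^{\mathsf T})\le2^{-m},$$
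*and, for all $\xi$ outside a thin set that depends only on the strategy,*
$$\mathrm{TV}(V^{\mathsf T}\nu_\xi,\,P_\xi^{\mathsf T})\le2^{-m}.$$

An exceptional set is unavoidable, because a head whose query is close to $\xi$ does find the informative tokens.

The proof, in Appendix D, builds from $x$ a signed density on whole sequences. Its average over $x\sim\nu_\xi$ reproduces the first $m$ orders of $P_\xi$. This density is far from positive. The main step shows that it becomes almost positive once we condition on a trace, so that the simulator can sample from it.

### 3.2 Learning from unselected tokens

To profit from selection, a learner must first name a thin set that contains $\xi$. The next result says how long this takes.

Consider a stream of $N$ blocks, independent given $\xi$, each of $B\le1/\delta$ tokens. In each block, the tokens in a random set $J$ have law $\gamma_{\vartheta\xi}$ and the others have law $\gamma$, independently given $J$. The set $J$ is independent of $\xi$, with $\mathbb P(l\in J)\le\delta$ for all $l$ and $\mathbb P(|J|>m)\le1/m!$.

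**Proposition 2.** *(a) If $N\le\kappa/(2m\vartheta^2)$, a thin set computed from the whole stream contains $\xi$ with negligible probability.*

*(b) Suppose that an algorithm carries $s\ge d$ bits between blocks. It names $L^{O(1)}$ thin sets, each computed from the carried bits and the current block. If $N\le d\kappa/(a\delta s)$, the probability that one of these sets contains $\xi$ is $o(1)$.*

The proof is in Appendix E.

## Conclusion

In sparse-token classification, hard attention suffices for prediction but is polynomially less efficient than softmax attention for learning. Neither width, constant depth nor the choice of optimizer closes the gap. This gives a reason to keep a dense path during training, even if it is removed afterwards.

Several cases remain open. At depth $D>1$ our bounds are informative only for $k\le L^{c/D^2}$, and we require $d$ to exceed $R$. The memory bound covers one pass, and we do not know whether it is tight at intermediate memory sizes. We also do not know whether polynomial running time alone forces $n\ge dL^{2-o(1)}/R^2$.

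## Appendix A. Auxiliary results

All rules are assumed measurable. We write $\mathbb E_0$ for expectation under pure noise, $|\cdot|$ for the Euclidean norm and $\|\cdot\|_t$ for the $L^t$ norm. We use three published facts.

- **(F1)** [17, Theorem 1.1]. Take an AND–OR formula of depth $D+1$ and size $S$. Independently leave each variable free with probability $p$, and otherwise fix it uniformly at random. The restricted function has decision-tree depth at least $t$ with probability at most $\big(p\cdot O(32^D(1+D^{-1}\log_2S)^D)\big)^t$.
- **(F2)** [22]. For a standard Gaussian vector $z$, the operator $U_\rho h(u)=\mathbb E\,h(\rho u+\sqrt{1-\rho^2}z)$ satisfies $\|U_\rho h\|_m\le\|h\|_{1+\rho^2(m-1)}$.
- **(F3)** [23]. Under the uniform measure on the unit sphere, every Lipschitz $g$ satisfies $\mathrm{Ent}(g^2)\le\frac2{d-1}\mathbb E|\nabla g|^2$.

### A.1 Thin sets

Call a probability measure $\mu$ on the sphere *diffuse* if
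$$\mathbb E_\mu e^{\langle\xi,w\rangle}\le\exp\big(2r|w|+|w|^2/(2d)\big)\quad\text{for all }w.$$
Define the likelihood ratio
$$\lambda_{\mu,t}(x_1,\dots,x_j)=\mathbb E_\mu\prod_{i\le j}e^{t\langle\xi,x_i\rangle-t^2/2}.$$

**Lemma 1.** *(i) If $g\ge0$ and $\mathbb E_\mu g\le c$ for every diffuse $\mu$, then $\{g>c\}$ is thin.*

*(ii) If $\mu$ is diffuse and $mjt^2\le ba$ with $0<b\le R$, then $\|\lambda_{\mu,t}\|_m\le e^b$ under $\gamma^{\otimes j}$.*

*Proof.* (i) Suppose that $\mathcal S=\{g>c\}$ is not thin. The uniform law $\mu'$ on $\mathcal S^r$ then has density at most $e^\kappa$. The uniform law on the sphere has moment generating function at most $e^{|w|^2/(2d)}$. Hence, for $p\ge1$,
$$\mathbb E_{\mu'}e^{\langle\xi,w\rangle}\le\big(\mathbb E_{\mu'}e^{p\langle\xi,w\rangle}\big)^{1/p}\le e^{\kappa/p+p|w|^2/(2d)}.$$
The choice $p=1+\sqrt{2\kappa d}/|w|$ makes the exponent at most $r|w|+|w|^2/(2d)$. Now move each point of $\mathcal S^r$ by at most $r$ into a countable dense subset of $\mathcal S$. The image of $\mu'$ is diffuse and gives $g$ a mean above $c$, a contradiction.

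(ii) With $\xi_1,\dots,\xi_m$ drawn independently from $\mu$,
$$\|\lambda_{\mu,t}\|_m^m=\mathbb E\exp\Big(jt^2\sum_{i<i'}\langle\xi_i,\xi_{i'}\rangle\Big).$$
Integrate the $\xi_i$ one at a time. Each step has $|w|\le ba$, so it contributes at most $\exp(b/2+b^2a^2/(2d))\le e^b$ by (1). ∎

Let $\omega_j=\binom Rj/\binom Lj$ be the probability that $j$ given positions are all informative. Then $\omega_{j+1}\le (R/L)\omega_j$.

**Lemma 2.** *Every fixed classifier has $\mathcal E_{\sf test}\ge\min(\pi,1-\pi)-\sqrt{2/m}$ for all $\xi$ outside a thin set.*

*Proof.* Let $\mu$ be diffuse and $P_\mu=\mathbb E_\mu P_\xi$. Put $\zeta=2r\theta^2+R\theta^4/(2d)\le1/m$. For independent copies $(v,\xi)$ and $(v',\xi')$,
$$1+\chi^2(P_\mu\|P_0)=\mathbb E\,e^{\theta^2\langle v,v'\rangle\langle\xi,\xi'\rangle}\le\mathbb E\,e^{\zeta\langle v,v'\rangle}=\sum_j\binom Rj\omega_j(e^\zeta-1)^j\le e^{(e^\zeta-1)R^2/L}\le1+\frac2m .$$
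Let $A$ be the set that the classifier labels positive. Then $P_\mu(A)\le P_0(A)+\sqrt{2/m}$. By Lemma 1(i), the same bound holds for $P_\xi(A)$ outside a thin set. Insert it into $\mathcal E_{\sf test}=(1-\pi)P_0(A)+\pi(1-P_\xi(A))$. ∎

### A.2 What a trace reveals about the other tokens

Fix a strategy. Give each position two candidate tokens, $Y=(x_l^+,x_l^-)_{l\le L}$. Let uniform signs $\sigma\in\{\pm1\}^L$ choose between them, so that $x_l=x_l^{\sigma_l}$. Let $\tau$ be the trace with each token replaced by its sign. Then $\mathsf T$ is a function of $(Y,\tau)$. With $\sigma^S=\prod_{l\in S}\sigma_l$, define
$$\Xi_j=\sum_{|S|=j}\big|\mathbb E[\sigma^S\mid Y,\tau]\big|.$$

**Lemma 3.** *There is an absolute constant $C_0\ge1$ such that $(\mathbb E_\sigma\Xi_j^t)^{1/t}\le(t\Gamma)^j$ for every $Y$ and all $j,t\ge1$.*

*Proof.* Fix $Y$. In any layer, the lists take at most $G=(2L+2)^K$ values in total, and these values determine all scores. In layer $0$, the event that a list takes a given value is a literal in $\sigma$ or a constant.

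In a later layer, a candidate value specifies the previous list at the same position and the previous lists at the selected positions. If it violates the ranking order, it never occurs. Otherwise it occurs exactly when two conditions hold:

- all the specified lists occur;
- no position left out by a head takes a value that outranks the $k$-th choice of that head.

This is an AND of at most $2G$ events of the previous layer or their negations.

A value of $\tau$ determines the $E$ transformers used. Its indicator is therefore an AND of $E$ such formulas, and has depth $D$ after the top gates are merged. Encode $\tau$ in $O(K\log L)$ bits. Each bit is an OR over values of $\tau$, hence a formula of depth $D+1$ and size at most $(2EG)^{D+1}$.

Apply (F1) with $p=(C'K\log L)^{-D}$, for a large absolute constant $C'$. The fixed variables take their values from $\sigma$. Each bit then has decision-tree depth at least $i$ with probability at most $2^{-i}$. Run the trees of all the bits in turn, and let $Q$ be the set of queried variables. Minkowski's inequality gives $\|\,|Q|\,\|_t=O(tK\log L)$ for every $t\ge1$.

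The restriction and the answers determine $\tau$. Given these, the free variables outside $Q$ are independent and uniform. The set of free variables is independent of $\sigma$, so
$$p^j\,\mathbb E[\sigma^S\mid\tau]=\mathbb E[\sigma^S\mathbf 1_{S\text{ is free}}\mid\tau]=\mathbb E[\sigma^S\mathbf 1_{S\subset Q}\mid\tau].$$
Thus $\Xi_j\le p^{-j}\mathbb E[|Q|^j\mid\tau]/j!$. Its $L^t$ norm is at most $\big(O(jtK\log L)/p\big)^j/j!\le(t\Gamma)^j$. ∎

Now let $Y$ be standard Gaussian, so that $X\sim P_0$. For an integrable $\phi(x_S)$, write $\phi^\circ=\prod_{l\in S}(1-\mathbb E_l)\phi$, where $\mathbb E_l$ integrates $x_l$ against $\gamma$. The unchosen candidates form an independent copy of $X$. Hence
$$\phi^\circ(x_S)=\mathbb E\Big[\sigma^S\sum_{\epsilon\in\{\pm1\}^S}\epsilon^S\phi(x_S^\epsilon)\,\Big|\,X\Big].$$
Conditioning on $(Y,\tau)$ gives
$$\big|\mathbb E_0[\phi^\circ\mid\mathsf T]\big|\le\mathbb E\Big[\big|\mathbb E[\sigma^S\mid Y,\tau]\big|\sum_{\epsilon}|\phi(x_S^\epsilon)|\ \Big|\ \mathsf T\Big]. \tag{2}$$

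Let $\psi_u$ be the density of $\mathcal N(\rho u,(1-\rho^2)I_d)$ with respect to $\gamma$. For every $x$ we have $\int\psi_u(x)\gamma(du)=1$. For a trace value $\mathsf t$, let $I(\mathsf t)\subset[L]$ be its set of positions. Put $G_0=1$ and
$$G_j(\mathsf t;u_1,\dots,u_j)=\sum_{\substack{l_1,\dots,l_j\notin I(\mathsf t)\\ \text{distinct}}}\mathbb E_0\Big[\prod_{i\le j}(\psi_{u_i}(x_{l_i})-1)\ \Big|\ \mathsf T=\mathsf t\Big].$$

**Lemma 4.** *For $j\le m$, we have $\|G_j\|_m\le(32m^2\Gamma)^j$ under $P_0^{\mathsf T}\otimes\gamma^{\otimes j}$.*

*Proof.* Let $p_{\mathsf t}$ be the probability of obtaining the position list of $\mathsf t$, given the tokens that $\mathsf t$ records. There are at most $(L+1)^K$ position lists, so $\mathbb E_0[1/p_{\mathsf T}]\le(L+1)^K$. Given $\mathsf T=\mathsf t$, the other tokens have a density $f\le1/p_{\mathsf t}$ with respect to the Gaussian measure.

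For $S$ disjoint from $I(\mathsf t)$, put $f_S=(\mathbb E[f\mid x_S])^\circ$. Then $G_j(\mathsf t;\cdot)=U_\rho h$, where $h$ is the sum of the $f_S$ over all $j$-sets $S$ and all orderings of their arguments. We have $\int f_S\phi=\mathbb E_0[\phi^\circ\mid\mathsf T=\mathsf t]$. Applying (2) to a countable family of functions $|\phi|\le1$ that determines the $L^1$ norm gives the first of the bounds
$$\|h\|_1\le j!\,2^j\,\mathbb E[\Xi_j\mid\mathsf T=\mathsf t],\qquad \|h\|_\infty\le(2L)^j/p_{\mathsf t}.$$
The second follows from $|f_S|\le2^j/p_{\mathsf t}$.

Let $\alpha=m\rho^2=1/(2mK)$. By (F2),
$$\|U_\rho h\|_m\le\|h\|_{1+\alpha}\le\max(1,\|h\|_1)\,(2L)^{j\alpha}\,p_{\mathsf t}^{-\alpha}.$$
Take the $L^m$ norm in $\mathsf t$ and use Cauchy–Schwarz. By Lemma 3, the first factor has $L^{2m}$ norm at most $2\,j!\,(4m\Gamma)^j$. Also $(2L)^\alpha\le2$, and $\|p_{\mathsf T}^{-\alpha}\|_{2m}\le(L+1)^{1/(2m)}\le2$ by Jensen's inequality. For $j\ge1$ the product is at most $4(8m^2\Gamma)^j\le(32m^2\Gamma)^j$. ∎

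## Appendix B. Proof of Proposition 1

Put $t_0=(1+\varepsilon/2)\sqrt{2\log L}$ and $b=-t_0$. For a unit vector $w$, a noise token has $\langle x,w\rangle>t_0$ with probability at most $L^{-1-\varepsilon}$. Hence $\mathsf H_{w,b}$ succeeds as soon as
$$\theta\langle w,\xi\rangle-t_0\to\infty. \tag{3}$$
With $\beta=\log L$, the softmax average of the scores lies below their maximum and within $\beta^{-1}\log L=1$ of it. So (3) also suffices for $\mathsf A_{w,w,b}$.

Read the first $k$ tokens of every sequence, and let $n_*$ be the number of informative tokens read. Its mean is $\pi nkR/L$. Its relative variance is at most $(1+L/(kR))/(\pi n)$, which tends to zero in all three cases, with $k=L$ in (a).

*Parts (a) and (b).* The sum of the tokens read, each multiplied by its label, equals $n_*\theta\xi+\sqrt{nk}\,z$ with $z\sim\gamma$. If $nk\ge dL^2/R^2$, the ratio of the noise norm to the signal norm is $O(1/\theta)$ in probability. The normalized sum therefore satisfies (3). It can be accumulated to inverse-polynomial accuracy with $O(\log L)$ bits per coordinate. This proves (b). For $k=L$, the sum is a positive multiple of the negative logistic gradient in $w$, taken at zero weights and bias. This proves (a).

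*Part (c).* Take a net of the sphere of size $e^{O(d)}$, fine enough to contain a point satisfying (3). Choose the point $w$ that maximizes the number of tokens read with $\langle x,w\rangle>t_0$.

The noise tokens contribute a binomial count of mean at most $nkL^{-1-\varepsilon}=o(n_*)$. Since $n_*/d\to\infty$, Chernoff bounds and a union bound over the net apply. Uniformly over the net, the total count is
$$n_*\big[\Phi(\theta\langle w,\xi\rangle-t_0)+o(1)\big],$$
where $\Phi$ is the Gaussian distribution function. The maximizer therefore satisfies (3). ∎

## Appendix C. Proofs of Theorems 1 and 2

We use Theorem 3 and Proposition 2, whose proofs do not depend on this appendix. The labels and the negative sequences are independent of $\xi$, so we treat them as part of the seed.

### C.1 Proof of Theorem 1(a)

Replace each positive sequence by an independent simulator that holds a token from $\nu_\xi$. Group $n$ such tokens into $N\le2n\delta+1$ blocks of size $\lfloor1/\delta\rfloor$, padding the last block. Then $|J|$ is binomial with mean at most $1$, so $\mathbb P(|J|>m)\le1/m!$. For $C$ large, $N$ satisfies the hypothesis of Proposition 2(a).

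Fix $\xi$ and the seed. Let $P$ be the law of the real transcript and $\tilde P$ that of the simulated one. Let $P^{(i)}$ be the law when only sequence $i$ is real.

The conditional law of an answer depends only on the query and on the earlier exchanges about the same sequence. Therefore, relative to the transcript under pure noise, $P$ has density $\prod_i\Lambda_i$ and $\tilde P$ has density $\prod_i\tilde\Lambda_i$, with one factor for each sequence. The law $P^{(i)}$ has density $\Lambda_i\prod_{i'\ne i}\tilde\Lambda_{i'}$.

For nonnegative $t_i$ we have $(1-\prod_it_i)_+\le\sum_i(1-t_i)_+$. Take $t_i=\Lambda_i/\tilde\Lambda_i$ and integrate against $\tilde P$. This gives
$$\mathrm{TV}(P,\tilde P)\le\sum_i\mathrm{TV}(P^{(i)},\tilde P).$$

Condition on the tokens and coins of all simulators other than $i$. The learner then acts on sequence $i$ as a strategy, after padding to $E$ queries. The whole transcript is a function of that strategy's trace. Let $\mathcal S_i$ be its thin set. By Theorem 3,
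$$\mathrm{TV}(P^{(i)},\tilde P)\le2^{-m}+\mathbb P(\xi\in\mathcal S_i\mid\xi).$$
The set $\mathcal S_i$ is computed from the token stream and independent coins. By Proposition 2(a), the average of the right side over $\xi$ is negligible. Since $n\le L^{O(1)}$, so is the average of $\mathrm{TV}(P,\tilde P)$.

Under $\tilde P$, the final classifier is also computed from the stream. Lemma 2 and Proposition 2(a) show that it fails. ∎

### C.2 Proof of Theorem 1(b)

We may assume $s\le dL/R$, since otherwise (a) applies. Then $d\kappa/(a\delta s)\ge2$ by (1). For $C$ large, $N\le2n\delta+1$ therefore satisfies the hypothesis of Proposition 2(b).

Run the learner against the simulators, and add their coins to the seed. This is an algorithm on the token stream that carries $s$ bits. Let it name the thin set of every transformer it uses, and the thin set that Lemma 2 assigns to its final classifier. With probability $1-o(1)$, none of these contains $\xi$.

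For fixed $\xi$, couple the real and simulated runs step by step. Suppose that their states agree and that $\xi$ lies outside the current thin set. By Theorem 3, the next traces can be made to differ with probability at most $2^{-m}$. So the two runs agree with probability $1-n2^{-m}-o(1)$, and the real learner fails. ∎

### C.3 Proof of Theorem 2

Use the parameters of Section 3 with sparsity $m$ in place of $k$, so that $K=Hm+1$. For $C$ large, the hypotheses give (1), $k\delta\le1$ and $L/k\ge2m$.

At each step, split $[L]$ uniformly at random into $k$ groups whose sizes differ by at most one. Let $\mathsf T_i$ be the trace in which every head takes its best $m$ positions within group $i$. Some head has more than $m$ of its original $k$ choices in one group with probability at most
$$Hk\binom km(2/k)^m\le Hk\,2^m/m!,$$
which is negligible. Otherwise, the original trace can be recomputed from $\mathsf T_1,\dots,\mathsf T_k$.

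Exactly one group contains the informative token. The joint law of these traces on a positive sequence is therefore
$$\bigotimes_iP_0^{\mathsf T_i}+\sum_i\big(P_\xi^{\mathsf T_i}-P_0^{\mathsf T_i}\big)\otimes\bigotimes_{i'\ne i}P_0^{\mathsf T_{i'}}. \tag{4}$$

Define a *packet* of $k$ tokens as follows. With probability $k\delta$, one uniformly chosen token has law $\gamma_{\vartheta\xi}$. All other tokens have law $\gamma$. Give the $i$-th token to an independent simulator for $\mathsf T_i$. The joint law of the answers is (4), with $V^{\mathsf T_i}\gamma$ in place of $P_0^{\mathsf T_i}$ and $V^{\mathsf T_i}\nu_\xi$ in place of $P_\xi^{\mathsf T_i}$. By Theorem 3, the two laws are within $O(k^22^{-m})$ for $\xi$ outside $k$ thin sets.

Form blocks of $\lfloor1/(k\delta)\rfloor$ packets. They satisfy the conditions of Section 3.2, and $N\le2nk\delta+1$. The coupling of C.2 now applies. We use Proposition 2(b) if $s\le dL$. Otherwise we use Proposition 2(a) and a union bound over the named sets. ∎

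## Appendix D. Proof of Theorem 3

**A signed density —** Put $\lambda_\xi(x)=e^{\theta\langle\xi,x\rangle-\theta^2/2}$. Then
$$\frac{dP_\xi}{dP_0}=\sum_{j=0}^R\Lambda_{\xi,j},\qquad \Lambda_{\xi,j}=\omega_j\sum_{|S|=j}\prod_{l\in S}(\lambda_\xi(x_l)-1).$$

The simulator first clones its token $x$. It draws independent $z_1,\dots,z_m\sim\gamma$, with average $\bar z$, and sets $u_i=x/\sqrt m+z_i-\bar z$. If $x\sim\gamma$, the $u_i$ are independent with law $\gamma$, and $\mathbb E\psi_{u_i}=1$. If $x\sim\gamma_{\vartheta\xi}$, they are independent with law $\gamma_{\theta\xi/\rho}$, and $\mathbb E\psi_{u_i}=\lambda_\xi$.

Set $c_0=1$ and $c_j=\omega_j(m-j)!/(\delta\,m!)$ for $1\le j\le m$. Then $c_{j+1}\le\eta c_j$, because $c_1=\eta/m$ and $R/L\le\eta$. Summing over partial matchings $\mathcal M$ between $[m]$ and $[L]$, define
$$W_u(X)=\sum_{\mathcal M}c_{|\mathcal M|}\prod_{(i,l)\in\mathcal M}(\psi_{u_i}(x_l)-1).$$
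We have $\mathbb E_0W_u=1$ for every $u$. A set of $j$ positions is the image of $m!/(m-j)!$ matchings. Hence
$$\mathbb E_uW_u=1\ \text{ if }x\sim\gamma,\qquad \mathbb E_uW_u=\sum_{j\le m}\Lambda_{\xi,j}\ \text{ if }x\sim\nu_\xi. \tag{5}$$

**The simulator —** Let $V_e$ be the conditional expectation of $W_u$ under $P_0$, given the first $e$ queries and answers. This conditional law fixes the recorded tokens and conditions the others on being consistent with the answers. It does not depend on future queries.

The simulator draws answer $e+1$ from its conditional law under $P_0$, reweighted by $(V_{e+1})_+$. The normalizing constant is at least $V_e$, which is positive on every history the simulator produces. By induction, the density of its first $e$ answers relative to $P_0$ is at most $(V_e)_+$.

Fix a strategy. Write $V=\mathbb E_0[W_u\mid\mathsf T]$ and $\operatorname{neg}(u)=\mathbb E_0V_-$. The density $\tilde V$ of all the answers satisfies $\tilde V\le V_+$. Both $\tilde V$ and $V$ integrate to one, so
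$$\tfrac12\|\tilde V-V\|_1=\mathbb E_0(\tilde V-V)_+\le\operatorname{neg}(u). \tag{6}$$

**The negative mass is small —** Fix $\mathsf T=\mathsf t$. Split each matching into its part inside $I(\mathsf t)$ and its part outside, and expand the factors $\psi-1$ inside. This gives
$$V=\sum_{\mathcal M}\Theta_{\mathcal M}\prod_{(i,l)\in\mathcal M}\psi_{u_i}(x_l),\qquad \Theta_{\mathcal M}=\sum_{\mathcal M',A}(-1)^{|\mathcal M'|}c_{|\mathcal M|+|\mathcal M'|+|A|}\,G_{|A|}(\mathsf t;u_A).$$
Here $\mathcal M$ and $\mathcal M'$ are vertex-disjoint matchings into $I(\mathsf t)$, and $A$ is a set of clones used by neither. The products of the $\psi$ are positive, so it suffices to control the coefficients.

Let $Z_{\mathcal M}$ be the sum of $\eta^{|A|}|G_{|A|}(\mathsf t;u_A)|$ over nonempty sets $A$ of clones not used by $\mathcal M$. Put $Z=Z_\emptyset\ge Z_{\mathcal M}$. Summing over matchings into $I(\mathsf t)$,
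$$\sum_{\mathcal M'}\eta^{|\mathcal M'|}\le(1+\eta)^{mK}\le\tfrac43 .$$
The term of $\Theta_{\mathcal M}$ with $\mathcal M'=A=\emptyset$ equals $c_{|\mathcal M|}$. Bounding all other terms in absolute value gives
$$\Theta_{\mathcal M}\ge c_{|\mathcal M|}\big(2-\tfrac43(1+Z_{\mathcal M})\big)=\tfrac43c_{|\mathcal M|}\big(\tfrac12-Z_{\mathcal M}\big).$$

Integrate over $u\sim\gamma^{\otimes m}$. The product of the $\psi$ integrates to one, and involves only clones on which $Z_{\mathcal M}$ does not depend. Since $\sum_{\mathcal M}c_{|\mathcal M|}\le4/3$,
$$\int\operatorname{neg}\,d\gamma^{\otimes m}\le\tfrac{16}9\,\mathbb E\big(Z-\tfrac12\big)_+\le2^m\,\mathbb EZ^m .$$
By Lemma 4, $\|Z\|_m\le(1+32m^2\Gamma\eta)^m-1\le e^{0.08}-1\le1/8$. Therefore
$$\int\operatorname{neg}\,d\gamma^{\otimes m}\le4^{-m}. \tag{7}$$
With (5) and (6), this proves the first claim of the theorem.

**An informative input token —** Let $\mu$ be diffuse. For every $u$,
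$$\operatorname{neg}(u)\le\|W_u\|_1\le\delta^{-1}\sum_{j\le m}\binom Rj2^j\le L(3R)^m\le L^m .$$
Lemma 1(ii) gives $\|\lambda_{\mu,\theta/\rho}\|_m\le e$ on $m$ clones. By Hölder's inequality and (7),
$$\mathbb E_\mu\int\operatorname{neg}\,d\gamma_{\theta\xi/\rho}^{\otimes m}\le e\,\|\operatorname{neg}\|_1^{1-1/m}\|\operatorname{neg}\|_\infty^{1/m}\le4eL\,4^{-m}. \tag{8}$$

**The omitted orders —** For $m<j\le R$, apply (2) with $\phi=\prod_{l\in S}\lambda_\xi(x_l)$. Sum over $S$ and average over $\mu$. Lemma 3 holds for every $Y$, so
$$\mathbb E_\mu\big\|\mathbb E_0[\Lambda_{\xi,j}\mid\mathsf T]\big\|_1\le\omega_j(2\Gamma)^j\,\mathbb E\max_{S,\epsilon}\lambda_{\mu,\theta}(x_S^\epsilon).$$
The maximum has at most $(2L)^j$ terms. By Lemma 1(ii) with $b=j$, its mean is at most $(2L)^{j/m}e^j\le e^{2j}$. Since $\Gamma R/L\le1/400$, we obtain
$$\sum_{j>m}\mathbb E_\mu\big\|\mathbb E_0[\Lambda_{\xi,j}\mid\mathsf T]\big\|_1\le\sum_{j>m}(2e^2\Gamma R/L)^j\le4^{-m}. \tag{9}$$

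Equations (5)–(9) give $\mathbb E_\mu\mathrm{TV}(V^{\mathsf T}\nu_\xi,P_\xi^{\mathsf T})\le2^{-m}$ for every diffuse $\mu$. Lemma 1(i) completes the proof. ∎

## Appendix E. Proof of Proposition 2

Fix the algorithm's seed. Given their locations, $j$ informative tokens have a likelihood ratio with second moment $e^{j\vartheta^2}$ relative to pure noise.

*Part (a).* Except with probability $N/m!$, the stream has at most $Nm$ informative tokens. Under pure noise, the named set is independent of $\xi$ and contains it with probability at most $e^{-\kappa}$. By Cauchy–Schwarz, the true probability is at most
$$N/m!+e^{(Nm\vartheta^2-\kappa)/2}\le N/m!+e^{-\kappa/4},$$
which is negligible.

*Part (b).* Note that $N\le L^{O(1)}$. We proceed in three steps.

**Fisher information of one block —** Fix the time and the incoming state. The outgoing state $M$ is a function of the block. Let $p_\xi(\cdot\mid J)$ be its law, and put
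$$F_J(\xi)=\mathbb E_\xi\big|\nabla_\xi\log p_\xi(M\mid J)\big|^2,\qquad F=\mathbb E_JF_J .$$
The score equals $\vartheta\sum_{l\in J}\mathbb E_\xi[x_l-\vartheta\xi\mid M]$. The squared norm of the mean of any law is at most twice its relative entropy to the standard Gaussian. Hence, writing $I$ for mutual information,
$$F_J(\xi)\le2\vartheta^2|J|\,I_\xi(x_J;M).$$
Sets with $|J|>m$ contribute at most $2\vartheta^2Bs/m!$ to $F$.

Suppose $|J|\le m$. The conditional law of $M$ given $x_J$ does not depend on $\xi$. Let $\varphi(x_J)$ be its relative entropy to the mixture of the pure-noise law of $M$, with weight $1-e^{-m}$, and the uniform law on states, with weight $e^{-m}$. Then
$$I_\xi(x_J;M)\le\mathbb E_\xi\varphi,\qquad 0\le\varphi\le s+m,\qquad \mathbb E_0\varphi\le I_0(x_J;M)+2e^{-m}.$$
For diffuse $\mu$, Lemma 1(ii) gives $\|\lambda_{\mu,\vartheta}\|_m\le e$. Splitting according to whether $\lambda_{\mu,\vartheta}\le e^2$, we get
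$$\mathbb E_\mu\mathbb E_\xi\varphi=\mathbb E_0[\lambda_{\mu,\vartheta}\,\varphi]\le e^2\,\mathbb E_0\varphi+(s+m)e^{2-m}.$$

Under pure noise the tokens are independent, so
$$I_0(x_J;M)\le\sum_{l\in J}I_0(x_l;M\mid x_1,\dots,x_{l-1}).$$
By the chain rule, the average over $J$ is at most $\delta s$. Since $\delta\ge1/L$, the error terms above are absorbed, and
$$\mathbb E_\mu F\le f:=16m\vartheta^2\delta s.$$
By Lemma 1(i), the set $\{F>f\}$ is thin.

**Bad sets —** Let $\mathcal S$ be the union of the sets named during block $t$. Define
$$\mathcal B_t=\{F>f\}\cup\{\xi:\mathbb P_0(\xi\in\mathcal S)>e^{-\kappa/2}\},$$
where $\mathbb P_0$ refers to a block of pure noise. This set is determined by the incoming state.

A point $\xi'$ within distance $r$ of the second set satisfies $\mathbb P_0(\xi'\in\mathcal S^r)>e^{-\kappa/2}$. By Markov's inequality, such points have measure at most $L^{O(1)}e^{-\kappa/2}$. So $\mathcal B_t^r$ has measure at most $e^{-\kappa/3}$.

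If $\xi\notin\mathcal B_t$, Cauchy–Schwarz bounds the true conditional probability of $\xi\in\mathcal S$ by $1/m!+e^{m\vartheta^2/2-\kappa/4}$. This is negligible. It remains to show that
$$\mathbb P(\xi\in\mathcal B_t\text{ for some }t)=o(1). \tag{10}$$

**A smooth stopping rule —** Before block $t$, stop the run with probability $\sin^2\phi_t$, where
$$\phi_t(\xi)=2\arctan\exp\big(-m\operatorname{dist}(\xi,\mathcal B_t)/r\big).$$
The stopping probability is $1$ on $\mathcal B_t$ and at most $4e^{-2m}$ outside $\mathcal B_t^r$. Moreover, $|\nabla\phi_t|\le(m/r)\sin\phi_t$ almost everywhere.

Let $\Pi$ record the stopping decisions, the sets $J$ and the states, up to the stop or the end of the stream. It takes finitely many values, and $\sqrt{p_\xi(\Pi)}$ is Lipschitz in $\xi$. Fisher information adds along the run, because each conditional score has mean zero. There are two kinds of contribution to $\sum_\Pi|\nabla\sqrt{p_\xi(\Pi)}|^2$.

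- A stopping decision contributes $|\nabla\phi_t|^2\le(m/r)^2\sin^2\phi_t$. The expected sum of the $\sin^2\phi_t$ is the probability of stopping, which is at most one.
- A block contributes at most $f/4$, because it is processed only when $\xi\notin\mathcal B_t$.

By (F3) and the bound on $N$,
$$I(\xi;\Pi)=\sum_\Pi\mathrm{Ent}\big(p_\cdot(\Pi)\big)\le\frac2{d-1}\Big(\frac{m^2}{r^2}+\frac{Nf}4\Big)=O\Big(\frac{m^2}\kappa+\frac\kappa m\Big)=o(\kappa).$$

Consider the event that the run stops at a time $t$ with $\xi\in\mathcal B_t^r$. If $\xi$ and $\Pi$ were independent, its probability would be at most $e^{-\kappa/3}$. By data processing for relative entropy, its true probability is at most $3(I(\xi;\Pi)+\log2)/\kappa=o(1)$. A stop with $\xi\notin\mathcal B_t^r$ has probability at most $4Ne^{-2m}$. The event in (10) forces a stop, so (10) follows. ∎
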